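\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\bid}{\mathbf{r}}
\newcommand{\world}{\mathbf{c}}
\newcommand{\bluff}{\mathbf{b}}
\newcommand{\PS}{\mathrm{PS}_{\pi}}
\newcommand{\IPS}{\mathrm{IPS}_{\pi}}
\newcommand{\lex}{\mathrm{lex}}
\DeclareMathOperator{\rk}{rk}

\title{A Short Proof that Iterated Round Robin Converges\\ under Item-Preserving Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

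\maketitle

\begin{abstract}
In Iterated Round Robin, $n$ agents who share $m$ indivisible items revise their reported rankings one at a time. Lucet et al.\ (2026) proved that, when fully informed agents are restricted to \emph{item-preserving swaps}, at most $m!-1$ manipulations lead to a pure Nash equilibrium with respect to such swaps. Their proof follows two executions of the mechanism turn by turn. We prove the same theorem, for every picking sequence, in a few lines. We keep their potential function but view it as a minimum over all ways of distributing the items among the turns. Exchanging at most two items then shows that it increases. The same exchange gives a short proof of their bound $m(m-1)/2$ for two agents.

As a complement, we consider agents with additive utilities and strict rankings who see only the allocation. We prove directly that, under any picking sequence, no \emph{cautious} agent deviates from the truthful profile.
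\end{abstract}

\section{Introduction}

A picking sequence \cite{BL11} divides indivisible items by calling the agents in a prescribed order and giving each of them the remaining item that she has ranked highest. The best-known example is Round Robin (RR), where the order is cyclic. With additive utilities and truthful reports, its outcome is envy-free up to one item (EF1) \cite{CKM19}. Agents may however gain by misreporting, which leads one to study the pure Nash equilibria (PNE) of the mechanism. These always exist \cite{AGW17}, and their outcomes are $1/2$-EF1, although not always EF1 \cite{AAB26}. Existence does not mean that the agents will find an equilibrium by themselves: successive profitable deviations can cycle, even with two agents \cite{AGW17}.

Lucet, Surugue, Benabbou, Beynier, Maudet and Novaro \cite{LSB26} call the best-response process Iterated Round Robin (IRR), and ask which restrictions on the manipulations make it converge. They show that cycles persist when an agent may only move one item, or only swap two items, in her ranking. Their main theorem is that cycles disappear under \emph{item-preserving swaps}, in which the manipulator demotes an item that she holds and does not lose it. For any number of agents and $m$ items, IRR then stops within $m!-1$ manipulations \cite[Theorem~3.13]{LSB26}.

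Their proof, the only one we know of, records at every turn the rank of the picked item in the picker's bid, and shows that this vector increases lexicographically. To do so, it runs the mechanism before and after the swap side by side and distinguishes three cases at the turn where the demoted item used to be picked. In the main case it follows the two sets of remaining items through the subsequent turns, shows that the ranks must eventually differ, and determines who is picking, and what, when they first do.

In this paper, we show that this analysis can be dispensed with. We use the potential of \cite{LSB26}, together with the folklore fact that a serial dictatorship lexicographically minimizes the vector of ranks. Our contribution is to notice that this fact reduces the theorem to a single exchange. To prove that the old minimum is smaller than the new one, it suffices to exhibit one suitable candidate for the old minimum, and the new execution provides it once the two swapped items are exchanged, if the manipulator holds both. We never need to know what is picked at any turn of the old execution, or where the two executions part.

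Section~\ref{sec:model} sets up the model. Section~\ref{sec:full} contains the proof, written for an arbitrary sequence since this costs nothing, and applies the same exchange to the two-agent bound of \cite[Theorem~3.12]{LSB26}. Section~\ref{sec:partial}, which is independent of it, gives a direct proof of the result of \cite{LSB26} on cautious agents under partial information. None of our proofs relies on an outside result.

\section{Model}
\label{sec:model}

We work in the model of \cite{LSB26}.

\medskip
\noindent\textbf{Static setting.}
An instance $\langle \agents,\items,\succ,v\rangle$ has a set $\agents=\{1,\ldots,n\}$ of agents and a set $\items$ of $m$ items. Agent $i$ has a true strict ranking $\succ_i$ of the items and an additive utility $v_i:2^{\items}\to\mathbb{R}_{\geq0}$, with $v_i(\{g\})>v_i(\{g'\})$ exactly when $g\succ_i g'$. She submits a \emph{bid} $\bid_i$, which can be any strict ranking of $\items$, and $\bid=(\bid_1,\ldots,\bid_n)$ is the \emph{bid vector}. Rankings are written as words, best item first, with capital letters standing for possibly empty blocks of items. The position of item $g$ in $\bid_i$ is its \emph{rank} $\rk(g,\bid_i)\in\{1,\ldots,m\}$.

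A sequence $\pi\in\agents^m$ names the agent $\pi_s$ who acts at turn $s$. An \emph{enumeration} is a list $\sigma=(\sigma_1,\ldots,\sigma_m)$ containing every item once. It \emph{induces} the allocation that gives $\sigma_s$ to agent $\pi_s$ for each $s$.

\begin{definition}[picking order]\label{def:order}
The \emph{picking order} of a bid vector $\bid$ is the unique enumeration $\rho$ such that, for every turn $s$, the bid $\bid_{\pi_s}$ ranks $\rho_s$ highest among the remaining items $\{\rho_s,\ldots,\rho_m\}$.
\end{definition}

The mechanism returns the allocation $\PS(\bid)$ induced by the picking order, in which agent $i$ has the bundle $\PS(\bid)(i)$. Round Robin is the case $\pi=(1,\ldots,n,1,\ldots,n,\ldots)$.

\medskip
\noindent\textbf{Iterated setting.}
A \emph{manipulation} by agent $i$ turns $\bid$ into a vector $\bid'$ that differs from it only in her bid. It is \emph{strictly profitable} if $v_i(\PS(\bid')(i))>v_i(\PS(\bid)(i))$.

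\begin{definition}[pure Nash equilibrium]
Given a class of admissible manipulations, a bid vector is a \emph{PNE} under this class if no admissible manipulation from it is strictly profitable.
\end{definition}

The process $\IPS$ begins with the truthful bids. While the current vector is not a PNE, an arbitrary agent who has a strictly profitable admissible manipulation performs one that is best for her. When $\pi$ is the round-robin sequence, this process is IRR.

\section{Full Information}
\label{sec:full}

Here the agents know the sequence and all current bids, and the admissible manipulations are the following.

\begin{definition}[item-preserving swap \cite{LSB26}]\label{def:swap}
A manipulation from $\bid$ to $\bid'$ by agent $i$ is an \emph{item-preserving swap} if it has the form
\[
\bid_i=L\,g\,M\,g'\,R \quad\longrightarrow\quad \bid'_i=L\,g'\,M\,g\,R
\]
and agent $i$ receives the demoted item $g$ in both $\PS(\bid)$ and $\PS(\bid')$.
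\end{definition}

We attach a vector of ranks to every enumeration $\sigma$, whether or not the mechanism produces it:
\[
K(\bid,\sigma)=\bigl(\rk(\sigma_1,\bid_{\pi_1}),\ldots,\rk(\sigma_m,\bid_{\pi_m})\bigr).
\]
The potential of \cite{LSB26} is $\Phi(\bid)=K(\bid,\rho)$, where $\rho$ is the picking order of $\bid$. We write $x<_{\lex}y$ if $x\neq y$ and $x$ is smaller than $y$ in the first coordinate where they differ.

\begin{observation}[folklore]\label{obs:min}
If an enumeration $\sigma$ is not the picking order of $\bid$, then $\Phi(\bid)<_{\lex}K(\bid,\sigma)$.
\end{observation}

\begin{proof}
Let $s$ be the first turn at which $\sigma$ differs from the picking order $\rho$. The first $s-1$ coordinates agree. At turn $s$, agent $\pi_s$ picks $\rho_s$ although $\sigma_s$ is available, so $\rho_s$ has the smaller rank in her bid.
\end{proof}

This is all we need for the main theorem.

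\begin{theorem}\label{thm:main}
For any instance and any sequence $\pi$, every execution of $\IPS$ under item-preserving swaps reaches a PNE under these swaps after at most $m!-1$ manipulations. In particular, this holds for $\mathrm{IRR}$ with any number of agents.
\end{theorem}

\begin{proof}
Consider a strictly profitable item-preserving swap, with the notation of Definition~\ref{def:swap}. Let $\rho'$ be the picking order of $\bid'$, in which agent $i$ receives $g$. We define an enumeration $\sigma$ as follows.
\begin{itemize}
\item If agent $i$ also receives $g'$ in $\rho'$, let $\sigma$ be $\rho'$ with $g$ and $g'$ exchanged. Both items sit at turns of agent $i$, and they are exchanged in her bid as well, so $K(\bid,\sigma)=K(\bid',\rho')$.
\item Otherwise, let $\sigma=\rho'$. Then $K(\bid,\sigma)$ and $K(\bid',\rho')$ differ only at the turn where agent $i$ receives $g$, whose rank is smaller in $\bid_i$ than in $\bid'_i$.
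\end{itemize}
Either way, $\sigma$ induces the allocation $\PS(\bid')$, which differs from $\PS(\bid)$ because the swap is strictly profitable. Thus $\sigma$ is not the picking order of $\bid$, and Observation~\ref{obs:min} gives
\[
\Phi(\bid)\;<_{\lex}\;K(\bid,\sigma)\;\leq_{\lex}\;K(\bid',\rho')\;=\;\Phi(\bid').
\]
The $s$-th coordinate of $\Phi$ lies in $\{1,\ldots,s\}$, as only $s-1$ items are gone before turn $s$. So $\Phi$ takes at most $m!$ values and can increase at most $m!-1$ times. The process therefore stops within that many manipulations, and by definition it stops only at a PNE.
\end{proof}

Note that the proof applies to any initial bids and to any strictly profitable item-preserving swaps, be they best responses or not. We illustrate it on the instance of \cite[Example~3.8]{LSB26}.

\begin{example}
Let $\pi=(1,2,1,2)$ and $\bid=(abcd,bcda)$. The picking order is $(a,b,c,d)$, and $\Phi(\bid)=(1,1,3,3)$. If agent~$1$ changes her bid to $bacd$, the picking order becomes $\rho'=(b,c,a,d)$, and $\Phi(\bid')=(1,2,2,3)$. She receives both $a$ and $b$, so $\sigma=(a,c,b,d)$, and indeed $K(\bid,\sigma)=(1,2,2,3)$. The new vector of ranks was thus already attainable under the old bids, where the mechanism preferred a lexicographically smaller one.
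\end{example}

When there are few agents, counting the values of $\Phi$ differently improves the bound.

\begin{corollary}\label{cor:count}
In Theorem~\ref{thm:main}, the number of manipulations is also less than $\binom{nm}{m}\leq(en)^m$.
\end{corollary}

\begin{proof}
The successive picks of an agent have strictly increasing ranks in her bid. Hence, for fixed $\pi$, the vector $\Phi(\bid)$ is determined by the set of pairs $(\pi_s,\Phi(\bid)_s)$, which is an $m$-element subset of $\agents\times\{1,\ldots,m\}$.
\end{proof}

For two agents, Lucet et al.\ obtain a quadratic bound by showing that the Kendall tau distance between the two bids decreases. Most of their proof serves to establish that the other agent ranks $g'$ above $g$. The exchange used above shortens this step too.

\begin{theorem}\label{thm:two}
If $n=2$, the number of manipulations in Theorem~\ref{thm:main} is at most $m(m-1)/2$.
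\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}, and suppose that the other agent $j$ ranks $g$ above $g'$ in her bid. In $\rho'$, item $g'$ precedes $g$, since agent $i$ picks $g$ while ranking $g'$ higher. Agent $j$ would not pick $g'$ with $g$ available, so agent $i$ receives both, and $\sigma$ is $\rho'$ with $g$ and $g'$ exchanged. We check that $\sigma$ satisfies Definition~\ref{def:order} for $\bid$. At a turn of $i$, the condition is the one satisfied by $\rho'$ for $\bid'$, with the names $g$ and $g'$ exchanged. At a turn of $j$, the item is the same as in $\rho'$, and so is the set of remaining items, except that $g$ may be replaced by $g'$, which $j$ ranks lower. So $\sigma$ is the picking order of $\bid$, which we have seen to be false.

Hence $j$ ranks $g'$ above $g$, and the swap removes a disagreement between the two bids on the pair $\{g,g'\}$. The only other pairs it reverses are $\{g,h\}$ and $\{h,g'\}$ for $h\in M$. Before the swap, the bids disagree on at least one of these two pairs, since otherwise $j$ would rank $g$ above $g'$. After it, they therefore disagree on at most one. The number of disagreements, initially at most $\binom m2$, thus drops with each manipulation.
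\end{proof}

\section{Partial Information}
\label{sec:partial}

Suppose now that an agent sees the allocation but not the other bids. Let $A=\PS(\succ)$ be the truthful allocation. At the start of the process, the \emph{information set} $\mathcal{I}_i$ of agent $i$ consists of the vectors $\world$ of bids of the other agents, called \emph{worlds}, for which $\PS(\succ_i,\world)=A$.

\begin{definition}[cautious manipulation \cite{LSB26}]
A ranking $r$ is a \emph{cautious manipulation} for agent $i$ at the truthful profile if $v_i(\PS(r,\world)(i))\geq v_i(A(i))$ for every $\world\in\mathcal{I}_i$, with strict inequality for at least one such world.
\end{definition}

Lucet et al.\ prove the next theorem for Round Robin \cite[Section~4]{LSB26}, using results of \cite{AGW17,BL14}, and state the general case without proof in their conclusion. We borrow their \emph{bluff world}, itself adapted from the bluff profile of \cite{AGW17}. The first step below reproves by counting that truthful bidding is optimal in that world, and identifies the case of equality. The second step handles arbitrary sequences.

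\begin{theorem}\label{thm:cautious}
For any instance (with additive utilities and strict rankings) and any sequence $\pi$, no agent has a cautious manipulation at the truthful profile.
\end{theorem}

\begin{proof}
Let $r$ give agent $i$ utility at least $v_i(A(i))$ in every world of $\mathcal{I}_i$, and fix $\world\in\mathcal{I}_i$. We show that $r$ gives her exactly $A(i)$ in $\world$. Let $\rho$ be the picking order of $(\succ_i,\world)$, and let $\bluff$ be the bluff world, in which all other agents bid $\rho_1\cdots\rho_m$. By Definition~\ref{def:order}, $\rho$ is also the picking order of $(\succ_i,\bluff)$, so $\bluff\in\mathcal{I}_i$. Let $\sigma$ be the picking order of $(r,\bluff)$.

\medskip
\noindent\textbf{(1) Agent $i$ receives $A(i)$ in $\sigma$.}
Let $t_1<\cdots<t_k$ be her turns, so that $A(i)=\{\rho_{t_1},\ldots,\rho_{t_k}\}$, and let $\rho_{u_1},\ldots,\rho_{u_k}$ be her items in $\sigma$, with $u_1<\cdots<u_k$. In $\sigma$, any other agent acting at a turn $s$ picks one of $\rho_1,\ldots,\rho_s$. Among $\rho_1,\ldots,\rho_t$, agent $i$ thus receives at most as many items as she has turns in $\{1,\ldots,t\}$. Taking $t=u_\ell$ yields $t_\ell\leq u_\ell$. Since $\rho_{t_\ell}$ is her true favourite among $\rho_{t_\ell},\ldots,\rho_m$, we get $v_i(\{\rho_{u_\ell}\})\leq v_i(\{\rho_{t_\ell}\})$, with equality only if $u_\ell=t_\ell$. As $r$ causes her no loss in $\bluff$, summing over $\ell$ forces $u_\ell=t_\ell$ for all $\ell$.

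\medskip
\noindent\textbf{(2) The picking order of $(r,\world)$ is also $\sigma$.}
At the turns of agent $i$ there is nothing to check, since she bids $r$ in both cases. By (1), the other agents together receive in $\sigma$ the items $\rho_s$ with $\pi_s\neq i$, and their common bid makes them pick these by increasing index. So $\sigma_s=\rho_s$ whenever $\pi_s\neq i$. At such a turn, the $s-1$ items ranked above $\rho_s$ in the common bid must be gone, so the remaining set is exactly $\{\rho_s,\ldots,\rho_m\}$. By the definition of $\rho$, the bid $\world_{\pi_s}$ also ranks $\rho_s$ highest in this set.

\medskip
Hence $r$ yields the bundle $A(i)$ in every world of $\mathcal{I}_i$, and is not a cautious manipulation.
\end{proof}

\section{Conclusion}

We have shown that the convergence theorem of Lucet et al.\ follows from two facts: a picking sequence lexicographically minimizes the vector of ranks, and the allocation reached by an item-preserving swap could already be achieved, with no larger ranks, under the previous bids.

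The speed of convergence under these swaps remains to be understood. The bound is quadratic in $m$ for two agents, whereas Corollary~\ref{cor:count} is exponential in $m$ for any fixed $n\geq3$, and we do not know whether a polynomial bound holds there. Our argument also does not settle the conjecture of \cite{LSB26} that two agents converge under adjacent swaps, since it needs the manipulator to keep the item that she demotes.

\end{document}
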